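\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bD}{\mathbb{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\Op}{O_{\prec}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{\bf The Supercritical Spiked Wigner Model and Gaussian Deconvolution: Le Cam Equivalence away from Phase Transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask what a rank-one spiked Wigner matrix reveals about the unknown prior of its spike. The replica-symmetric formula expresses the mutual information of this model through a scalar Gaussian channel. We show that this description extends to the whole statistical experiment. We work on any compact class of uniformly bounded priors that lies above the reconstruction threshold and avoids phase transitions, meaning that the replica-symmetric potential has a unique, positive, non-degenerate maximizer. Suppose first that the signal-to-noise ratio (SNR) is unobserved and is drawn from a compactly supported density of bounded variation. Then the $N\times N$ matrix is asymptotically equivalent, in Le Cam's sense, to $N$ outputs of the scalar channel, seen up to a global sign. When the SNR is part of the parameter this can fail. Equivalence then holds with a slightly randomized scalar channel and one additional Gaussian observation, whose variance is set by the second eigenvalue of the cavity matrix. In both cases the Le Cam distance is polynomially small. The priors need not be smooth, dominated or parametric, and the class may lie below the spectral threshold. The proof uses a cavity method for posteriors computed under several different priors at once.
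\end{abstract}

\section{Introduction}

Since the work of \citet{J01}, spiked matrices have served as the standard model of principal component analysis in high dimension. Their spectrum undergoes a sharp transition \citep{BBP05}. When the spike has independent entries there is also an information-theoretic transition, the \emph{reconstruction threshold}, which can come strictly earlier. It is located by the replica-symmetric formula \citep{B16,LM19}. \citet{EKJ17,EKJ20} analyzed the likelihood ratio against pure noise to constant order and solved the testing problem below this threshold. Recent work on that problem addresses universality \citep{CHL26} and computation \citep{NW26}.

Above the threshold detection is no longer the issue, and one wants to learn what the spike looks like: how sparse it is, how many clusters its entries form, what their distribution is. The guiding idea is the \emph{decoupling principle} \citep{GV05}, according to which the matrix behaves like a collection of independent noisy readings of the entries of the spike. It underlies approximate message passing \citep{MV21} and empirical Bayes PCA \citep{ZSF22}, where the prior is estimated as though such readings had really been observed. The rigorous forms of the principle in these works are laws of large numbers. They do not compare the two models at the resolution at which optimal tests and estimators of the prior operate.

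In this paper we make that comparison, for bounded priors away from phase transitions. We use Le Cam's distance, which is small exactly when every bounded decision problem has nearly the same achievable risks in the two models. Its best known applications identify nonparametric regression and density estimation with white noise \citep{BL96,N96}. Here it identifies a model whose likelihood is a spin-glass partition function with Gaussian deconvolution.

\subsection{Setup and summary of the results}

We observe
\begin{equation}\label{model}
Y_{ij}=\sqrt{\lambda/N}\,x_i^*x_j^*+W_{ij},\qquad 1\le i<j\le N,
\end{equation}
where the $x_i^*$ are i.i.d.\ from a prior $P$ and the $W_{ij}$ are independent standard Gaussians. Write $c\cdot P$ for the law of $cX$ when $X\sim P$. The law of $Y$ depends only on $Q=\lambda^{1/4}\cdot P$, and we denote it by $\PP_Q$. We therefore take $\lambda=1$ and regard $Q$, which carries both the shape and the strength of the spike, as the parameter. It ranges over the set $\cP_K$ of probability measures on $[-K,K]$, with the weak topology. Note that $\PP_Q=\PP_{-Q}$, where $-Q=(-1)\cdot Q$.

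For two families of laws with the same index set, put
\[
\delta(\mathcal E,\mathcal E')=\inf_{\mathcal K}\ \sup_Q\ D_{\mathsf{TV}}(\mathcal K\mathcal E_Q,\mathcal E'_Q),
\qquad
\Delta(\mathcal E,\mathcal E')=\max\{\delta(\mathcal E,\mathcal E'),\delta(\mathcal E',\mathcal E)\}.
\]
The infimum is over Markov kernels, which may not depend on $Q$.

We prove two bounds of the form $\Delta\le N^{-c}$, uniformly over compact classes of \emph{regular} priors, as defined below. Theorem~\ref{thm:random} says that the decoupling principle needs no correction when $\lambda$ is a nuisance variable with a density of bounded variation. Theorem~\ref{thm:fixed} treats the full parameter $Q$, and shows that the correction consists of one real number. The classes can be infinite-dimensional and can contain discrete and mutually singular priors. The theorems thus cover non-regular problems, such as testing the number of clusters, as well as smooth ones.

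Two difficulties have to be overcome. Comparing two priors means working with posteriors computed under a wrong prior, for which the Nishimori property fails. Moreover, the comparison must be global and nonparametric. We handle the first by running the cavity method of \citet{T11} and \citet{EKJ17} on replicas that carry different priors. For the second we use the fact, familiar in deconvolution \citep{WY20}, that only $O(\log N/\log\log N)$ moments of a bounded prior are visible. Losses exponential in this dimension are $N^{o(1)}$, and the polynomial error terms of the cavity method absorb them.

Among earlier results, \citet{DJO14} prove local asymptotic normality for the eigenvalues of a supercritical spiked model. \citet{BCCZ13} prove it for block models in a regime where the latent labels can be recovered, which is not the case here. \citet{HZ26} obtain rates for estimating a prior from correlated Gaussian observations, and \citet{BH25} give efficient reductions between different spiked matrix models. We know of no previous asymptotic equivalence between \eqref{model} and a deconvolution model.

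\subsection{Background}

\paragraph{The $\mathsf{RS}$ formula.} For a signed measure $h$ let
\[
p_h(b,r)=\int e^{bx-rx^2/2}\,\rmd h(x),\qquad \eta_{Q,r}(b)=\partial_b\log p_Q(b,r).
\]
If $X\sim Q$ and $z\sim\mathcal N(0,1)$, then $b=rX+\sqrt r z$ has density $p_Q(\cdot,r)$ with respect to $\mathcal N(0,r)$. The posterior mean and variance of $X$ are $\eta_{Q,r}(b)$ and $\eta_{Q,r}'(b)$. Put
\[
\psi_Q(r)=\E\log p_Q(b,r),\qquad F_Q(r)=\psi_Q(r)-r^2/4,\qquad \phi(Q)=\max_{r\ge0}F_Q(r).
\]
One has $2\psi_Q'=\E\eta_{Q,r}^2$ and $2\psi_Q''=\E(\eta'_{Q,r})^2$. The replica-symmetric formula states that $N^{-1}D_{\mathsf{KL}}(\PP_Q,\PP_{\delta_0})\to\phi(Q)$ \citep{LM19}.

\paragraph{Regular priors.} We call $Q$ \emph{regular} if $F_Q$ has a unique maximizer $q=q(Q)$, with $q>0$ and $F_Q''(q)<0$. In that case $\phi(Q)>0$. Write $\eta=\eta_{Q,q}$, let $\sE$ be the expectation in the scalar channel with $r=q$, and let $(f,g)=\sE[f(b)g(b)]$. Then $\sE\eta^2=q$, and
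\[
\mu_1=\sE[\eta'^2],\qquad \mu_2=\sE[\eta'^2-\eta^2\eta']\qquad\text{satisfy}\qquad\mu_2\le\mu_1<1 .
\]
These are the two eigenvalues of the cavity matrix of \citet{EKJ17}. By Lemma 18 of that paper, for any bounded $P$ the prior $\lambda^{1/4}\cdot P$ is regular for almost every $\lambda$ above the reconstruction threshold. Since $\psi_Q$ and its derivatives are continuous in $Q$, the regular priors form an open subset of $\cP_K$, on which $q$ is continuous. In particular each regular prior has a compact neighbourhood of regular priors.

Finally let $\chi=b\eta/q-\eta'-\eta^2$. Then $q\chi=\sE[X(b-qX)\mid b]$ is the score for a dilation of the prior, and Gaussian integration by parts gives
\begin{equation}\label{chi}
(\chi,f)=\sE[Xf'(b)]=\sE[\eta f'].
\end{equation}

\section{Main results}

\subsection{Decoupling at a random signal-to-noise ratio}

For regular $Q$, let $\bS_Q$ be the law of $\sigma y$, where $\sigma$ is a uniform sign and
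\[
y_i=\sqrt{q(Q)}\,x_i+z_i,\qquad x_i\sim Q,\quad z_i\sim\mathcal N(0,1),\quad 1\le i\le N,
\]
with $\sigma$ and all the $x_i,z_i$ independent. This is the channel that appears in the $\mathsf{RS}$ formula. Below, $c_\star>0$ is an absolute constant.

\begin{theorem}\label{thm:random}
Let $\Theta_0\subset\cP_K$ be compact, and let $f$ be a probability density of bounded variation supported in a compact set $J\subset(0,\infty)$. Assume that $\lambda^{1/4}\cdot P$ is regular for all $\lambda\in J$ and $P\in\Theta_0$. Then for all large $N$,
\[
\Delta\left(\Big\{\int\PP_{\lambda^{1/4}\cdot P}\,f(\lambda)\rmd\lambda\Big\}_{P\in\Theta_0},\ \Big\{\int\bS_{\lambda^{1/4}\cdot P}\,f(\lambda)\rmd\lambda\Big\}_{P\in\Theta_0}\right)\le N^{-c_\star}.
\]
\end{theorem}

Thus, without knowing $P$, one can turn the matrix into a sample from the scalar channel, and such a sample into a matrix. For any loss with values in $[0,1]$, each procedure in one model has a counterpart in the other whose risk is the same up to $O(N^{-c_\star})$, at every $P$ simultaneously.

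\subsection{The full experiment}

The averaging over $\lambda$ cannot simply be removed. For $Q=\delta_x$ with $x\in[1,2]$ we have $q=x^2$. The Fisher information for $x$ is then asymptotic to $2x^2N$ under $\PP_Q$ and to $4x^2N$ under $\bS_Q$, so the two local Gaussian limits differ.

To describe the right model, draw $r$ uniformly from $[q(Q)-N^{-1/4},q(Q)+N^{-1/4}]$. With $x_i,z_i,\sigma$ as before and one more standard Gaussian $z_0$, set
\begin{equation}\label{D}
y_i=\sqrt r\,x_i+z_i,\qquad
\zeta=\frac1N\sum_{i=1}^N\eta_{Q,r}(\sqrt r\,y_i)^2+2\sqrt{\frac{1-\mu_2(Q)}{N}}\;z_0 .
\end{equation}
Let $\bD_Q$ be the law of $(r,\sigma y,\zeta)$. This is deconvolution at a known noise level, together with a noisy reading of the squared norm of the posterior mean. The noise level is randomized so that it does not itself disclose $q(Q)$ too accurately.

\begin{theorem}\label{thm:fixed}
Let $\Theta\subset\cP_K$ be a compact set of regular priors. Then for all large $N$,
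\[
\Delta\big(\{\PP_Q\}_{Q\in\Theta},\{\bD_Q\}_{Q\in\Theta}\big)\le N^{-c_\star}.
\]
\end{theorem}

\paragraph{The origin of $\zeta$.} A perturbation of the prior has a score $u(b)$ in the scalar channel. The cavity method will show that, once the global sign is fixed, the information per coordinate in the matrix is
\begin{equation}\label{info}
\cI(u,\tilde u)=(u,\tilde u)+\frac{(\chi,u)(\chi,\tilde u)}{1-\mu_2}.
\end{equation}
The first term is carried by $y$ and the second by $\zeta$. In the example $Q=\delta_x$, each contributes $x^2N$. Because $\chi$ is the direction of dilations, the second term has no effect once $\lambda$ is averaged out.

As an illustration of a non-regular problem, we transfer the finite-mixture rates of \citet{HK18}.

\begin{corollary}\label{cor}
Let $P_0$ be a regular prior consisting of $k_0$ atoms in $(-K,K)$, and let $k\ge k_0$. Let $\Theta$ consist of the priors in $\cP_K$ that are supported on at most $k$ points and lie in a sufficiently small closed $W_1$-ball around $P_0$. The minimax rate in probability for estimating $Q\in\Theta$ from $Y$, in the loss $\min_\pm W_1(\widehat Q,\pm Q)$, is $N^{-1/(4(k-k_0)+2)}$.
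\end{corollary}

These results concern inference on the prior and the SNR, and not on the realized vector $x^*$. They say nothing at a phase transition. The kernels are not claimed to be efficiently computable.

\section{Overlap convergence: macroscopic estimates}\label{sec:macro}

From now on $\Theta\subset\cP_K$ is a compact set of regular priors that is closed under reflection. For Theorem~\ref{thm:random} we take all the priors $\pm\lambda^{1/4}\cdot P$ and enlarge $K$. By compactness it is enough to prove our estimates along sequences of priors converging to a fixed $P_\infty\in\Theta$. Constants may depend on $P_\infty$, but powers of $N$ will not. A quantity is \emph{negligible} if it is at most $e^{-cN}$ for some $c>0$ and all large $N$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability. In this section $q=q(P_\infty)$.

The spike is drawn from a prior $Q_0$. For $n\le N$ we regard $\R^n$ as a subspace of $\R^N$, and we put
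\[
R(x,x')=\frac{x\cdot x'}N,\qquad H_n(x)=\sum_{i<j\le n}\Big(\frac{Y_{ij}x_ix_j}{\sqrt N}-\frac{x_i^2x_j^2}{2N}\Big),\qquad \rmd\bar\nu_{Q,n}\propto e^{H_n}\rmd Q^{\otimes n}.
\]
Given $(Y_{ij})_{i<j\le n}$, the first $n$ coordinates of $x^*$ have law $\bar\nu_{Q_0,n}$. This is the Nishimori property.

\subsection{The interpolation bound}

Consider the model with the same noise $W$ and a spike $x^\circ\sim P_\infty^{\otimes N}$. Let $H^\circ$ be its Hamiltonian, $L^\circ=\int e^{H^\circ}\rmd P_\infty^{\otimes N}$, and $\nu^\circ$ its posterior. The next lemma is due to \citet{EKJ17}; see also \citet{EK18}. We recall the argument.

\begin{lemma}\label{lem:fp}
For every $\delta>0$ we have $\log L^\circ\ge N(\phi(P_\infty)-\delta)$ w.o.p., and $\E\,\nu^{\circ\otimes2}\big(\big||R|-q\big|>\delta\big)$ is negligible.
\end{lemma}

\begin{proof}
The first claim follows from the $\mathsf{RS}$ formula, Gaussian concentration in $W$, and bounded differences in $x^\circ$. Next fix $x^\circ$, and let $L_m$ be the part of $L^\circ$ coming from $|R(x,x^\circ)-m|\le\epsilon$. On this set the planted term $\frac N2R(x,x^\circ)^2$ is at most $m\,x\cdot x^\circ-\frac N2m^2+\frac N2\epsilon^2$. Interpolate between the noise term and $\sqrt{|m|}\,z\cdot x$, each compensated by half its variance. The derivative of the free energy is $\frac N4\big(m^2-\E\langle(R(x,x')-|m|)^2\rangle\big)+O(1)$. Hence
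\[
\E_W\log L_m\le\sum_i\E_z\log p_{P_\infty}\big(mx_i^\circ+\sqrt{|m|}z,|m|\big)-\tfrac N4m^2+\tfrac N2\epsilon^2+C.
\]
A summand has mean $\psi_{P_\infty}(|m|)$ if $m\ge0$. If $m<0$ the mean is smaller by a Kullback--Leibler divergence. Hoeffding's inequality and Gaussian concentration give $\log L_m\le N(F_{P_\infty}(|m|)+\epsilon)$ w.o.p. Sum over a finite grid of values $m$ with $||m|-q|>\delta/2$, take $\epsilon$ small, and apply the Nishimori property.
\end{proof}

Such estimates pass to nearby priors. Couple $x^*$ with $x^\circ$, and $Q^{\otimes n}$ with $P_\infty^{\otimes N}$, optimally in each coordinate. Given $\epsilon>0$, suppose that $Q_0$ and $Q$ are within $\epsilon'$ of $P_\infty$ in $W_2$ and that $n\ge(1-\epsilon')N$. By Chernoff's bound, coupled vectors are more than $\epsilon\sqrt N$ apart with probability at most $e^{-C'N}$, where $C'\to\infty$ as $\epsilon'\to0$. When $\|W\|_{\rm op}\le3\sqrt N$, the Hamiltonian is $O(N)$ and is $C\sqrt N$-Lipschitz in the configuration and in the spike. So for $\epsilon'=\epsilon'(\epsilon,K)$ small, w.o.p.\ every Borel set $A$ satisfies
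\begin{equation}\label{compare}
\int_Ae^{H_n}\rmd Q^{\otimes n}\le e^{C\epsilon N}\int_{A^\epsilon}e^{H^\circ}\rmd P_\infty^{\otimes N}+e^{-N}L^\circ .
\end{equation}
Here $A^\epsilon$ is the $\epsilon\sqrt N$-neighbourhood of $A$, and $C=C(K)$. The same holds with the two integrands exchanged, and for sets of pairs with additive error $e^{-N}(L^\circ)^2$.

\subsection{Fixing the sign}

We first construct a vector correlated with the spike, without using the prior. Let $\phi_0=\min_\Theta\phi$, take $C\epsilon\le\phi_0/4$ in \eqref{compare}, and put $N_1=\lceil(1-\epsilon')N\rceil$. Let $\Pi=\sum_j2^{-j}P_j^{\otimes N_1}$, with $(P_j)$ dense in $\cP_K$. Draw $v$ from the law proportional to $e^{H_{N_1}}\rmd\Pi$ and multiply it by a uniform sign.

By Lemma~\ref{lem:fp} and \eqref{compare}, $\int e^{H_{N_1}}\rmd\Pi\ge e^{N\phi_0/2}$ w.o.p. On the other hand, $\E_We^{H_{N_1}(x)}\le e^{NR(x,x^*)^2/2}$. Markov's inequality therefore gives
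\begin{equation}\label{v}
|R(v,x^*)|\ge c_0:=\sqrt{\phi_0/2}\qquad\text{w.o.p.}
\end{equation}
Let $v^*=v$ if $v\cdot x^*\ge0$, and $v^*=-v$ otherwise. The \emph{oriented experiment} $\PP_Q^+$ is the law of $(Y,v^*)$. The mixture $\frac12(\PP_Q^++\PP_{-Q}^+)$ is the law of $(Y,v)$, which is equivalent to observing $Y$. For $n\ge N_1$ put
\begin{equation}\label{oriented}
L_{Q,n}=\int\big(1+\sgn(x\cdot v^*)\big)e^{H_n(x)}\rmd Q^{\otimes n}(x),
\end{equation}
and let $\nu_{Q,n}$ be the corresponding probability measure. Let $\cF_n$ be generated by $v^*$ and $(Y_{ij})_{i<j\le n}$. By Bayes' rule, $L_{Q,N}$ is the density of $\PP_Q^+$ with respect to a fixed measure, and $\nu_{Q_0,n}$ is the law of $(x^*_i)_{i\le n}$ given $\cF_n$.

We need to know that this orientation is essentially the intrinsic one. The following geometric fact is proved in the Appendix.

\begin{lemma}\label{lem:geom}
Given $K,q,\delta>0$ there are $\delta_0,\kappa_0>0$ with the following property. Let $\nu$ be a probability measure on the ball of radius $K$ in a Euclidean space, and suppose that $\nu^{\otimes2}\big(\big||x\cdot x'|-q\big|>\delta_0\big)\le\kappa$ for some $\kappa\in(0,\kappa_0]$. Then for every $w$ in that ball,
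\[
\nu^{\otimes2}\big(|x\cdot w-\sgn(x\cdot x')\,x'\cdot w|>\delta\big)\le10\kappa^{1/4}.
\]
\end{lemma}

\begin{proposition}\label{prop:macro}
For every $\delta>0$, the following hold uniformly for $Q_0,Q,Q'$ in some neighbourhood of $P_\infty$ and $N-\sqrt N\le n\le N$.
\begin{itemize}
\item[(i)] $\E\,\nu_{Q,n}\otimes\nu_{Q',n}(|R-q|>\delta)$ is negligible.
\item[(ii)] W.o.p., replacing $v^*$ by $x^*$ in \eqref{oriented} changes $\log L_{Q,n}$, and $\nu_{Q,n}$ in total variation, by negligible amounts.
\end{itemize}
\end{proposition}

\begin{proof}
We may assume $\delta<\min(c_0,q)$. By Lemma~\ref{lem:fp} and \eqref{compare}, w.o.p.\ the measure $\frac13(\bar\nu_{Q_0,n}+\bar\nu_{Q,n}+\bar\nu_{Q',n})$, rescaled by $\sqrt N$, satisfies the hypothesis of Lemma~\ref{lem:geom} with any prescribed $\delta_0$ and a negligible $\kappa$. Draw $x\sim\bar\nu_{Q,n}$ and $x'\sim\bar\nu_{Q',n}$. By the lemma and the Nishimori property, outside an event of probability $e^{-c_1N}$,
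\begin{equation}\label{triple}
\big||R(x',x^*)|-q\big|\le\tfrac\delta2,\qquad \big|R(x,w)-\sgn(x\cdot x^*)R(x^*,w)\big|\le\tfrac\delta2\quad\text{for }w\in\{v,x'\}.
\end{equation}
The first bound also holds for $x$. With \eqref{v} this gives $\sgn(x\cdot v^*)=\sgn(x\cdot x^*)$. It also gives $|R(x,x')-q|\le\delta$ whenever $x\cdot x^*$ and $x'\cdot x^*$ are positive. Both claims follow once we show that, on a smaller neighbourhood, $\bar\nu_{Q,n}(x\cdot x^*>0)\ge e^{-c_1N/8}$ w.o.p.

For small $\epsilon$, let $B$ be the set of $x$ such that $\nu^\circ(R(x,\cdot)>q/2)<e^{-\epsilon N}$. By Lemma~\ref{lem:fp}, w.o.p.\ $\nu^{\circ\otimes2}(|R|\le q/2)\le e^{-2\epsilon N}$. If in addition $\nu^\circ(B)\ge e^{-\epsilon N/2}$, then two independent samples from $\nu^\circ(\cdot\mid B)$ have overlap below $-q/2$ with probability $1-o(1)$. This is impossible, because their mean overlap is a squared norm. Hence $x^\circ\notin B$ w.o.p. Now \eqref{compare} yields $\bar\nu_{Q,n}(x\cdot x^*>0)\ge e^{-C\epsilon N}$, and we take $\epsilon$ small.
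\end{proof}

By (ii), the sites $1,\dots,n$ are exchangeable up to negligible errors. We refer to this as \emph{symmetry between sites}, and apply it only to quantities bounded by a power of $N$.

\section{The cavity method}\label{sec:cavity}

\subsection{Preliminary bounds}

Let $d=\lceil5\log N/\log\log N\rceil$ and $\omega=N^a$, where $a>0$ is a small absolute constant. Note that $e^{O(d)}=N^{o(1)}$. We write $X\prec B$, or $X=\Op(B)$, if $\|X/B\|_p\le C_p\,\omega^C$ for all $p<\infty$, with $C$ an absolute constant. Either side may be random. Finitely many exponents $C$ occur, and we choose $a$ so that each $\omega^C$ is at most $N^{1/100}$. Truncating $X$ at $\omega^{C+1}$ shows that
\begin{equation}\label{trunc}
X\prec1\ \text{ and }\ V\prec1\quad\Longrightarrow\quad\E|XV|\prec\E|V|+N^{-2}.
\end{equation}

For a signed measure $h$, let $M(h)=(d^{-k/2}\int x^k\rmd h)_{1\le k\le d}$ and $\|h\|=\|M(h)\|_\infty$. Suppose $h$ has total mass zero and is supported in a fixed bounded interval. Cauchy's estimates give, for entire $f$ and large $N$,
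\begin{equation}\label{cauchy}
\Big|\int f\,\rmd h\Big|\le\big(d\|h\|+N^{-2}|h|(\R)\big)\int_0^1\big|f(\sqrt d\,e^{2\pi it})\big|\,\rmd t,
\end{equation}
because $\sum_{k>d}(K/\sqrt d)^k=N^{-5/2+o(1)}$.

The \emph{cell} with center $P$ is the set of $Q\in\cP_K$ such that $\|Q-P\|\le3\omega/\sqrt N$. We let $P\to P_\infty$, so that the whole cell converges to $P_\infty$. From now on $q,\eta,\chi,\mu_1,\mu_2,\sE$ and $\cI$ refer to $P$. Put
\[
u_Q(b)=\frac{p_Q(b,q)}{p_P(b,q)}-1,\qquad\theta_Q=\sqrt N\,u_Q\in\mathcal H:=L^2(\sE).
\]
By \eqref{cauchy}, $u_Q$ and its first two derivatives are bounded by $\omega^2N^{-1/2}e^{C\sqrt d|b|}$. In particular they are $\Op(N^{-1/2})$ at any sub-Gaussian argument. The same is true of the difference between a scalar posterior moment under $Q$ and under $P$.

Let $\Xi$ be white noise on $\mathcal H$. For a bounded operator $A$, the experiment $\mathcal G_A$ observes $A\theta_Q+\Xi$. We say that an experiment is \emph{$A$-Gaussian on the cell} if the following holds for all $Q_0,\dots,Q_k$ in the cell with $k\le d+1$. Let $\Lambda\in\R^k$ be the vector of log-likelihood ratios of $Q_1,\dots,Q_k$ against $P$, and let $\Lambda^{\mathcal G}$ be the same vector in $\mathcal G_A$. Then under $Q_0$,
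\begin{equation}\label{G}
\E f(\Lambda)-\E f(\Lambda^{\mathcal G})\prec N^{-1/8}
\end{equation}
uniformly over $f$ whose partial derivatives of order at most three are bounded by one.

Let $A_*u=u+a_*(\chi,u)\chi$, where $a_*>0$ solves $2a_*+a_*^2(\chi,\chi)=1/(1-\mu_2)$. Then $(A_*u,A_*\tilde u)=\cI(u,\tilde u)$. A \emph{grid prior} is one that is supported on the $N^3+1$ equally spaced points of $[-K,K]$ and gives each of them mass at least $N^{-7}$.

\begin{theorem}\label{thm:local}
If $P$ is a grid prior, then $\{\PP_Q^+\}$, restricted to grid priors, is $A_*$-Gaussian on the cell.
\end{theorem}

For the rest of this section all priors are grid priors in the cell. They form a convex set. We first bound the overlaps, then find how the posterior mean responds to a change of prior, and finally derive a Stein equation for $\Lambda$.

\subsection{Overlaps between replicas with different priors}

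\begin{proposition}\label{prop:overlap}
Let $N-\sqrt N\le n\le N$, and draw $x^l\sim\nu_{Q_l,n}$ independently given $\cF_n$. Then $R_{12}:=R(x^1,x^2)$ satisfies $R_{12}-q\prec N^{-1/2}$.
\end{proposition}

\begin{proof}
Write $\xi^l=x^l_n$, and let $R^-$ denote overlaps over the first $n-1$ sites. With $g$ and $z$ standard Gaussian, let
\[
G_s(x,\xi)=\xi\big(\sqrt{s/N}\,g\cdot x+\sqrt{(1-s)q}\,z\big),\qquad x\in\R^{n-1},\quad s\in[0,1].
\]
Define $\E_s$ by weighting the spike with $e^{G_s-\operatorname{Var}(G_s)/2}$ and drawing replica $l$ from $\nu_{Q_l,n-1}\otimes Q_l$ tilted by the same function. Then $\E_1=\E$.

For each replica $l\le k$ introduce two more, $l'$ and $l''$, with the same prior. Give the indices $*,1,\dots,k$ the sign $\tau=+1$, and $1',\dots,k'$ the sign $\tau=-1$. Put $T_{\alpha\beta}=\xi^\alpha\xi^\beta(R^-_{\alpha\beta}-q)$. For a bounded function $f$ of the spike and $k$ replicas, Gaussian integration by parts gives
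\begin{equation}\label{deriv}
\frac{\rmd}{\rmd s}\E_sf=\E_s\Big[f\Big(\sum_{\{\alpha,\beta\}}\tau_\alpha\tau_\beta T_{\alpha\beta}+\sum_{l\le k}T_{l'l''}\Big)\Big],
\end{equation}
where the first sum is over pairs of distinct signed indices. The self-overlap terms cancel against the compensator. In particular $\E_sf\le C\E f$ for $f\ge0$.

Under $\E_0$ the last spins are independent of the other coordinates. Up to $\Op(N^{-1/2})$, their joint moments are those of conditionally independent samples from the scalar posterior of $P$. Consider the three pairs
\begin{align*}
X_1&=R_{13}-R_{14}-R_{23}+R_{24},&\varphi_1&=(\xi^1-\xi^2)(\xi^3-\xi^4),\\
X_2&=R_{13}-R_{23},&\varphi_2&=(\xi^1-\xi^2)\xi^3,\\
X_3&=R_{12}-q,&\varphi_3&=\xi^1\xi^2-q .
\end{align*}
Each $\varphi_j$ has $\sE\varphi_j=0$. Fix an even $p$, and let $m_j$ be the supremum of $\|X_j\|_p$ over all assignments of priors to the replicas. The spike counts as a replica with prior $Q_0$.

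Suppose $\|X_j\|_p\ge N^{-1/2}$, and let $X_j^-$ be $X_j$ with $R^-$ in place of $R$. Symmetry between sites gives
\[
\E X_j^p=\E[\varphi_j(X_j^-)^{p-1}]+O\big(N^{-1/2}\|X_j\|_p^{p-1}\big).
\]
Expand to first order at $s=0$ using \eqref{deriv}, and return to $\E_1$ in the first-order term. Both remainders contain two factors of the form $R^--q$. Proposition~\ref{prop:macro}(i) gives $\|(R^--q)^2\|_p=o(m_3)+O(1/N)$. By H\"older's inequality,
\begin{equation}\label{selfcons}
\E X_j^p=\E[X_j^{p-1}\mathcal L_j]+\|X_j\|_p^{p-1}\big(o(m_3)+\Op(N^{-1/2})\big).
\end{equation}
Here $\mathcal L_j$ is the inner sum in \eqref{deriv}, with $T_{\alpha\beta}$ replaced by $\sE[\varphi_j\xi^\alpha\xi^\beta](R_{\alpha\beta}-q)$. We compute it in each case.

For $j=1$, only pairs with one index in $\{1,2\}$ and one in $\{3,4\}$ contribute, and $\mathcal L_1=\mu_1X_1$.

For $j=2$, we get a combination of the differences $R_{1\beta}-R_{2\beta}$. The coefficient is $\sE[\eta'^2+\eta'\eta^2]$ for $\beta=3$, and $\tau_\beta\sE[\eta'\eta^2]$ for $\beta\in\{*,1',2',3'\}$. These sum to $\mu_2$. Each difference equals $X_2$ up to a variable of the type of $X_1$, so $\|\mathcal L_2-\mu_2X_2\|_p\le Cm_1$.

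For $j=3$, the coefficients sum to $\sE[(\eta'+\eta^2)^2-2(\eta'+\eta^2)\eta^2+\eta^4]=\mu_1$. Each $R_{\alpha\beta}-q$ equals $X_3$ up to at most two variables of the type of $X_2$, so $\|\mathcal L_3-\mu_1X_3\|_p\le Cm_2$.

Since $\mu_2\le\mu_1<1$, \eqref{selfcons} gives $m_j\le Cm_{j-1}+o(m_3)+\Op(N^{-1/2})$, with $m_0=0$. Hence $m_3\prec N^{-1/2}$.
\end{proof}

\subsection{Adding one row}

Let $N-\sqrt N+1\le n\le N$ and $g=(Y_{in})_{i<n}$. Put $e_\xi(x)=\exp(\xi g\cdot x-\xi^2|x|^2/2)$ and
\[
Z_Q[h]=\int\nu_{Q,n-1}\big(e_\xi(x/\sqrt N)\big)\,\rmd h(\xi),\qquad Z_Q=Z_Q[Q],\qquad Z_Q^1=Z_Q[\xi\,\rmd Q].
\]
Then $Z_Q=L_{Q,n}/L_{Q,n-1}$ and $\nu_{Q,n}(x_n)=Z_Q^1/Z_Q$. Let $\E_g$ integrate $g$ against the standard Gaussian law, with $\cF_{n-1}$ fixed. The true conditional law of $g$ has density $Z_{Q_0}$. By Jensen's inequality, $\E_gZ_Q^p\le C_p$ for every real $p$. So $\prec$ has the same meaning under both laws, and $1/Z_Q\prec1$. Define
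\[
m=\frac{\nu_{P,n-1}(x)}{\sqrt N},\qquad w_Q=\frac{\nu_{Q,n-1}(x)}{\sqrt N}-m,\qquad b=g\cdot m,\qquad\gamma_Q=m\cdot w_Q .
\]
By Proposition~\ref{prop:overlap}, each of $|m|^2-q$, $\gamma_Q$ and $|w_Q|^2$ is $\Op(N^{-1/2})$.

\begin{lemma}\label{lem:row}
Uniformly over complex $\xi$ with $|\xi|\le\sqrt d$,
\[
\nu_{Q,n-1}\big(e_\xi(x/\sqrt N)\big)=e^{\xi b-\xi^2q/2}\,(1+\xi\,g\cdot w_Q)+\Op(N^{-1/2}).
\]
\end{lemma}

\begin{proof}
Write $x/\sqrt N=m+t$, and let
\[
\mathcal R_\xi=\nu_{Q,n-1}\big(e_\xi(m+t)-e_\xi(m)-\nabla e_\xi(m)\cdot t\big).
\]
We have $\E_g[e_\xi(x)\overline{e_\xi(x')}]=e^{|\xi|^2x\cdot x'}$. To obtain $\E_g|\mathcal R_\xi|^2$, we therefore expand
\[
\exp\big(|\xi|^2(|m|^2+m\cdot t+m\cdot t'+t\cdot t')\big),
\]
delete all terms of degree at most one in $t$ or in $t'$, and average over two replicas. Every surviving term has degree at least two in the three inner products. Thus
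\[
\E_g|\mathcal R_\xi|^2\le e^{C|\xi|^2}\,\nu_{Q,n-1}^{\otimes2}\big((m\cdot t)^2+(m\cdot t')^2+(t\cdot t')^2\big),
\]
and the average on the right is $\Op(1/N)$ by Proposition~\ref{prop:overlap}. The $k$th Wiener chaos of $\mathcal R_\xi$ is homogeneous of degree $k$ in $\xi$. Hypercontractivity therefore bounds the $L^p(\E_g)$ norm of $\mathcal R_\xi$ by the $L^2(\E_g)$ norm of $\mathcal R_{\xi\sqrt{p-1}}$, and so $\mathcal R_\xi\prec N^{-1/2}$. It remains to use $\nabla e_\xi(m)\cdot w_Q=e_\xi(m)(\xi g\cdot w_Q-\xi^2\gamma_Q)$ and to replace $|m|^2$ by $q$.
\end{proof}

We integrate in $\xi$ and use \eqref{cauchy}. With all functions evaluated at $(b,q)$, and with $h=Q'-P$,
\begin{equation}\label{expand}
\begin{gathered}
Z_Q=p_P+p_P'\,g\cdot w_Q+\Op(N^{-1/2}),\qquad Z_Q^1=p_P'+p_P''\,g\cdot w_Q+\Op(N^{-1/2}),\\
Z_Q[h]=p_h+p_h'\,g\cdot w_Q+\Op(N^{-1}).
\end{gathered}
\end{equation}
Since $(g\cdot w_Q)^2\prec N^{-1/2}$, it follows that
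\begin{equation}\label{mean}
\nu_{Q,n}(x_n)=\eta(b)+\eta'(b)\,g\cdot w_Q+\Op(N^{-1/2}).
\end{equation}

\subsection{The response of the posterior mean}

The length of $w_Q$ is controlled by $\mu_1$, and its component along $m$ by $\mu_2$.

\begin{lemma}\label{lem:w}
For $n=N$ we have $\E|w_Q|^2\prec1/N$.
\end{lemma}

\begin{proof}
Let $D_n=N^{-1}\E|\nu_{Q,n}(x)-\nu_{P,n}(x)|^2$, so that $\E|w_Q|^2=D_{n-1}$ at step $n$. Let $w^\perp$ be the component of $w_Q$ orthogonal to $m$. The other component has length $\Op(N^{-1/2})$. Symmetry between sites and \eqref{mean} give
\[
\sqrt{D_n}\le\|\eta'(b)\,g\cdot w^\perp\|_2+\Op(N^{-1/2}).
\]
Under $\E_g$ the variables $b$ and $g\cdot w^\perp$ are independent, and $Z_{Q_0}=p_P+\Op(N^{-1/4})$. Hence
\[
\E_g\big[Z_{Q_0}\eta'(b)^2(g\cdot w^\perp)^2\big]=\big(\mu_1+\Op(N^{-1/4})\big)|w^\perp|^2 .
\]
By \eqref{trunc}, $\sqrt{D_n}\le\sqrt{\mu_1+o(1)}\sqrt{D_{n-1}}+\Op(N^{-1/2})$. We iterate this contraction $\lceil\log^2N\rceil$ times, starting from $D_n\le4K^2$.
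\end{proof}

From now on $n=N$. Let $\varrho=N^{-1/2}+\sum_Q|w_Q|$, where the sum is over the at most $d+3$ priors under consideration. Then $\E\varrho^2\prec1/N$. By \eqref{expand},
\begin{equation}\label{small}
Z_Q-Z_P\prec\varrho,\qquad Z_Q^1-Z_P^1\prec\varrho,\qquad \frac{Z_Q[Q'-P]}{Z_Q}=u_{Q'}(b)+\Op(N^{-1/2}\varrho).
\end{equation}

We need one more identity. Let $f(b,\xi)=f_0(b)+\xi f_1(b)$, where $f_0$, $f_1$ and their first two derivatives are bounded by $Ce^{C\sqrt d|b|}$. Then
\begin{multline}\label{test}
\E_g\big[f_0(b)(Z_Q-Z_P)+f_1(b)(Z_Q^1-Z_P^1)\big]\\
=\int\E_zf(q\xi+\sqrt qz,\xi)\,\rmd(Q-P)(\xi)+\gamma_Q\,\sE[X\partial_bf(b,X)]+\Op(N^{-1}).
\end{multline}
Indeed, $\E_g[f_0Z_Q+f_1Z_Q^1]$ is the mean of $f(\xi\,m\cdot x/\sqrt N+|m|z,\xi)$ for independent $x\sim\nu_{Q,N-1}$, $\xi\sim Q$ and $z$. Expand in $m\cdot x/\sqrt N-|m|^2$, which has mean $\gamma_Q$ and square $\Op(1/N)$, and subtract the same expression for $P$. In the two remaining terms, replace $|m|^2$ by $q$. In the coefficient of $\gamma_Q$, also replace $Q$ by $P$. By \eqref{cauchy}, each replacement costs $\Op(1/N)$.

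\begin{lemma}\label{lem:gamma}
Let $\bar\gamma=(\chi,u_Q)/(1-\mu_2)$. Then $\|\gamma_Q-\bar\gamma\|_2\prec N^{-5/8}$.
\end{lemma}

\begin{proof}
Let $V_i=\nu_{P,N}(x_i)\big(\nu_{Q,N}(x_i)-\nu_{P,N}(x_i)\big)$. Then $\gamma^+=N^{-1}\sum_iV_i$ is the analogue of $\gamma_Q$ for all $N$ sites. We have $V_N\prec\varrho$, and
\[
\nu_{Q,N}(x_N)-\nu_{P,N}(x_N)=\frac{(Z_Q^1-Z_P^1)-\nu_{P,N}(x_N)(Z_Q-Z_P)}{Z_Q}.
\]
Use \eqref{mean} and \eqref{small}, and then \eqref{test} with $f=\eta(b)(\xi-\eta(b))$. For this $f$ the integral in \eqref{test} is $\sE[\eta u_Q']=(\chi,u_Q)$, and $\sE[X\partial_bf]=\mu_2$. Therefore
\begin{equation}\label{Veq}
\E[V_N-\bar\gamma\mid\cF_{N-1}]=\mu_2(\gamma_Q-\bar\gamma)+\Op(\varrho^2).
\end{equation}

Next we show that $\|\gamma^+-\gamma_Q\|_2\prec N^{-3/4}$. Both variables are differences of two mean overlaps, so it is enough to treat one mean overlap. Let $\langle\cdot\rangle$ average over pairs drawn from $\nu_{P,N-1}\otimes\nu_{Q,N-1}$, and let $B_{12}=R_{12}-\langle R_{12}\rangle$. Adding the last row changes the mean overlap by $J/(Z_PZ_Q)+O(1/N)$, where
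\[
J=\iint\big\langle B_{12}\,e_{\xi^1}(x^1/\sqrt N)\,e_{\xi^2}(x^2/\sqrt N)\big\rangle\,\rmd P(\xi^1)\rmd Q(\xi^2).
\]
Now $\E_gJ^2=\langle B_{12}B_{34}\Psi\rangle$, where $\Psi$ is the integral of $\exp(\sum_{l<l'}\xi^l\xi^{l'}R_{ll'})$ over the four last spins. This is a Lipschitz function of the six overlaps. Its value at $(q,\dots,q)$ contributes nothing, since $\langle B_{12}\rangle=0$. Thus $\E_gJ^2\prec N^{-3/2}$, and \eqref{trunc} gives the claim.

Finally, use symmetry between sites, \eqref{Veq}, and $\gamma_Q-\bar\gamma\prec N^{-1/2}$. Up to errors $\Op(N^{-5/4})$,
\[
\E(\gamma_Q-\bar\gamma)^2\approx\E(\gamma^+-\bar\gamma)^2\approx\E(V_N-\bar\gamma)(\gamma^+-\bar\gamma)\approx\E(V_N-\bar\gamma)(\gamma_Q-\bar\gamma)\approx\mu_2\E(\gamma_Q-\bar\gamma)^2 .
\]
Since $\mu_2<1$, the lemma follows.
\end{proof}

Apply \eqref{test} to a multiple of $u_{Q'}$, and use \eqref{chi} and Lemma~\ref{lem:gamma}. This produces the form \eqref{info}:
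\begin{equation}\label{key}
\big\|\E_g[u_{Q'}(b)(Z_Q-Z_P)]-\cI(u_{Q'},u_Q)\big\|_2\prec N^{-9/8}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:local}}

Write $\theta_j=\theta_{Q_j}$ and $\Lambda_j=\log(L_{Q_j,N}/L_{P,N})$. Let $\Lambda^-$ be the same vector for $N-1$ sites. By \eqref{small},
\[
\Lambda_j-\Lambda_j^-=\log\frac{Z_{Q_j}}{Z_P}=\frac{Z_{Q_j}-Z_P}{Z_{Q_0}}+\Op(\varrho^2).
\]
Fix $i$, and put $h=Q_i-P$ and $P_t=P+th$. Differentiating in $t$,
\[
\Lambda_i=\int_0^1\sum_{l=1}^N\nu_{P_t,N}\Big(\frac{\rmd h}{\rmd P_t}(x_l)\Big)\rmd t .
\]
Each summand is bounded by $N^7$, and the last one is $U_t=Z_{P_t}[h]/Z_{P_t}$. Let $\Phi:\R^k\to\R$ have partial derivatives of order at most two bounded by one. By symmetry between sites, $\E[\Lambda_i\Phi(\Lambda)]$ equals $\int_0^1N\E[U_t\Phi(\Lambda)]\rmd t$ up to a negligible error. Taylor's formula and \eqref{trunc} give
\[
N\E[U_t\Phi(\Lambda)]=N\E[U_t\Phi(\Lambda^-)]+N\sum_j\E\big[U_t(\Lambda_j-\Lambda_j^-)\partial_j\Phi(\Lambda^-)\big]+\Op(N^{-1/2}).
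\]
Observe that $\E_g[U_tZ_{P_t}]=h(\R)=0$. Hence, by \eqref{small},
\begin{align*}
\E[U_t\mid\cF_{N-1}]&=\E_g[u_{Q_i}(b)(Z_{Q_0}-Z_{P_t})]+\Op(N^{-1/2}\varrho^2),\\
\E[U_t(\Lambda_j-\Lambda_j^-)\mid\cF_{N-1}]&=\E_g[u_{Q_i}(b)(Z_{Q_j}-Z_P)]+\Op(N^{-1/2}\varrho^2).
\end{align*}
Insert \eqref{key}, note that $u_{P_t}=tu_{Q_i}$, replace $\Lambda^-$ by $\Lambda$, and integrate in $t$. With $\bar\Lambda_i=\cI(\theta_i,\theta_0)-\frac12\cI(\theta_i,\theta_i)$, we obtain
\begin{equation}\label{stein}
\E[(\Lambda_i-\bar\Lambda_i)\Phi(\Lambda)]=\sum_j\cI(\theta_i,\theta_j)\,\E\,\partial_j\Phi(\Lambda)+\Op(N^{-1/8}).
\end{equation}
The Gaussian vector $\Lambda^{\mathcal G}$ satisfies \eqref{stein} with no error. Take it independent of $\Lambda$. The derivative in $s$ of
\[
\E f\big(\bar\Lambda+\sqrt s(\Lambda-\bar\Lambda)+\sqrt{1-s}(\Lambda^{\mathcal G}-\bar\Lambda)\big)
\]
is then $\Op(s^{-1/2}N^{-1/8})$. Integrating over $[0,1]$ proves \eqref{G}.\qed

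\section{Proof of Theorems~\ref{thm:random} and~\ref{thm:fixed}}

Let $\bS_Q^+$ and $\bD_Q^+$ be the scalar experiments with $\sigma=1$. Averaging over $\pm Q$ turns $\PP^+,\bS^+,\bD^+$ into experiments equivalent to $\PP,\bS,\bD$, and kernels commute with this averaging. It is therefore enough to compare the oriented experiments on a parameter set closed under reflection.

We use Le Cam's randomization criterion \citep{LC86,To91}. For dominated experiments on Euclidean spaces, $\Delta$ is the largest difference between their Bayes risks, over finitely supported priors on the parameter, finite action sets, and losses in $[0,1]$. Below, a \emph{Bayes problem} consists of a random parameter that determines $Q\in\Theta$, together with such a loss.

\subsection{The three experiments on a cell}

\begin{lemma}\label{lem:three}
Let $P$ be a grid prior, and restrict to $\|Q-P\|\le\frac52\omega/\sqrt N$. After modifications of size $\Op(N^{-1/4})$ in total variation, $\PP^+$ and $\bD^+$ are $A_*$-Gaussian. The experiment $\bS^+$ is $A$-Gaussian with $Au=u+\ell(u)\chi$, where $\ell$ is a linear functional of norm $O(1)$ and $\ell(\chi)\ge0$.
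\end{lemma}

\begin{proof}
Round $Q$ to the grid, and mix in the uniform law on the grid with weight $N^{-3}$. This gives a grid prior $Q^\flat$ with $\|Q-Q^\flat\|=O(N^{-3})$. By the obvious coupling and \eqref{v}, $D_{\mathsf{TV}}(\PP_Q^+,\PP_{Q^\flat}^+)=O(1/N)$. Also $|\theta_Q-\theta_{Q^\flat}|\le1/N$. So Theorem~\ref{thm:local} gives the claim for $\PP^+$.

Since $\eta_{Q,q}=\eta+u_Q'/(1+u_Q)$, \eqref{chi} gives $2\psi_Q'(q)=q+(\eta^2+2\chi,u_Q)+\Op(1/N)$. Moreover $2\psi_Q''(q)=\mu_1+\Op(N^{-1/2})$, the derivative $\psi_Q'''$ is bounded, and $q(Q)-q\to0$. The equation $2\psi_Q'(q(Q))=q(Q)$ now yields
\begin{equation}\label{dq}
q(Q)-q=2\ell(u_Q)+\Op(1/N),\qquad\ell(u)=\frac{(\eta^2+2\chi,u)}{2(1-\mu_1)} .
\end{equation}
Here $\ell(\chi)\ge0$, because $(\eta^2,\chi)=2\sE[\eta^2\eta']$. Differentiating $p_{e^s\cdot Q}$ in $s$ gives
\begin{equation}\label{dilate}
u_{e^s\cdot Q}=u_Q+sq\chi+\Op(1/N)\qquad\text{for }s\prec N^{-1/2}.
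\end{equation}

Consider an i.i.d.\ model whose one-sample likelihood ratios $1+\tilde u_Q$ satisfy $\tilde u_Q\prec N^{-1/2}$ and $(1+\tilde u_Q)^{-1}\prec1$. Under $Q_0$, the variables $\log(1+\tilde u_Q)$ have means $\E_P[\tilde u_Q\tilde u_{Q_0}-\frac12\tilde u_Q^2]$ and covariances $\E_P[\tilde u_Q\tilde u_{Q'}]$, up to $\Op(N^{-3/2})$. Their third absolute moments are $\Op(N^{-3/2})$. Lindeberg's replacement argument then gives \eqref{G} whenever $N\E_P[\tilde u_Q\tilde u_{Q'}]=(A\theta_Q,A\theta_{Q'})+\Op(N^{-1/4})$.

The law $\bS_Q^+$ is that of the channel at level $q$ with prior $\sqrt{q(Q)/q}\cdot Q$. By \eqref{dq} and \eqref{dilate}, it has $\tilde u_Q=Au_Q+\Op(1/N)$, as required.

For $\bD^+$, both $q(Q)-q$ and $\mu_2(Q)-\mu_2$ are $\Op(N^{-1/2})$. We may therefore use the center $P$ in the law of $r$ and in the variance of $\zeta$. Given $r$, the sample $y$ is covered by the preceding argument, with $A$ the identity. The conditional means of $\zeta$ under $Q$ and $P$ differ by
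\[
\frac1N\sum_i(\eta_{Q,r}^2-\eta_{P,r}^2)(\sqrt r\,y_i)=2(\chi,u_Q)+\Op(N^{-3/4}).
\]
So $\zeta$ adds $t_Q(t_{Q_0}+z_0)-t_Q^2/2+\Op(N^{-1/4})$ to the log-likelihood ratio, where $t_Q=(\chi,\theta_Q)/\sqrt{1-\mu_2}$. This supplies the second term of \eqref{info}.
\end{proof}

\subsection{From likelihood ratios to Bayes risks}

\begin{lemma}\label{lem:bayes}
Suppose an experiment is $A$-Gaussian on a subset of a cell, with $\|A\|=O(1)$. In any Bayes problem supported on that subset, its risk is within $O(\omega^{-1/4})$ of the risk of $\mathcal G_A$.
\end{lemma}

\begin{proof}
Let $\epsilon=N^{-1/40}$. Apply \eqref{G} to indicators mollified at scale $\epsilon$, whose third derivatives are $O(\epsilon^{-3})$. By Strassen's theorem, $\Lambda$ and $\Lambda^{\mathcal G}$ can be coupled so that $\|\Lambda-\Lambda^{\mathcal G}\|_\infty\le\epsilon$ with probability at least $1-\epsilon$.

Choose $Q_1,\dots,Q_k$, with $k\le d$, so that the vectors $M(Q_j-P)$ form a basis of the span of all the $M(Q-P)$ and have at least half the largest possible volume. By Cramer's rule, $M(Q-P)=\sum_jc_j(Q)M(Q_j-P)$ with $|c_j(Q)|\le2$. Put $\vartheta_Q=\sum_jc_j(Q)A\theta_{Q_j}$. By \eqref{cauchy}, $|\vartheta_Q-A\theta_Q|\le1/N$. We may thus replace $\mathcal G_A$ by the observation $X=\vartheta_Q+\Xi'$, where $\Xi'$ is standard Gaussian in a space of dimension at most $d$.

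In the given experiment, let $\Lambda_Q$ be the log-likelihood ratio of $Q$ against $P$, and put
\[
\widetilde\Lambda_Q=\sum_jc_j(Q)\big(\Lambda_{Q_j}+\tfrac12|\vartheta_{Q_j}|^2\big)-\tfrac12|\vartheta_Q|^2 .
\]
In the Gaussian experiment the corresponding expression is exactly the log-likelihood ratio. Let $\epsilon_1=5d\epsilon$, and let $\mathcal A$ be the data-dependent set of $Q$ with $|\Lambda_Q-\widetilde\Lambda_Q|\le\epsilon_1$. The coupling for $(Q_1,\dots,Q_k,Q)$ shows that
\begin{equation}\label{acc}
\Pr\nolimits_{Q_0}(Q\notin\mathcal A)\le\epsilon_1\qquad\text{for every }Q_0\text{ and }Q .
\end{equation}

Now draw $Q_0$ from the prior $\pi$, and use the coupling for $(Q_1,\dots,Q_k)$ to put the data and $X$ on one space. Let $\pi_1\propto e^{\Lambda_Q}\pi$ and $\pi_2\propto e^{-|X-\vartheta_Q|^2/2}\pi$ be the two posteriors. When the coupling succeeds, $\pi_1(\cdot\mid\mathcal A)$ and $\pi_2(\cdot\mid\mathcal A)$ are within $O(\epsilon_1)$ in total variation. Also $\E\pi_1(\mathcal A^c)=\Pr(Q_0\notin\mathcal A)\le\epsilon_1$.

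To bound $\pi_2(\mathcal A^c)$, let $\rho^2=\log\omega$ and $B=\{Q:|\vartheta_Q-\vartheta_{Q_0}|\le2\rho\}$. Since $d=o(\rho^2)$, we have $\Pr(|\Xi'|>\rho)\le\omega^{-1/3}$. By the Nishimori property for $\pi_2$, $\E\pi_2(B^c)\le2\omega^{-1/3}$. When $|\Xi'|\le\rho$,
\[
\pi_2(\mathcal A^c\cap B)\le e^{9\rho^2/2}\,\pi(\mathcal A^c\mid B).
\]
Given $Q_0$ the set $B$ is fixed, so $\E\pi(\mathcal A^c\mid B)\le\epsilon_1$ by \eqref{acc}. Altogether,
\[
\E D_{\mathsf{TV}}(\pi_1,\pi_2)=O(\omega^{9/2}\epsilon_1+\omega^{-1/3})=O(\omega^{-1/4}).
\]
A Bayes risk is the expected minimal posterior loss, so the lemma follows.
\end{proof}

\subsection{Localization}

\begin{lemma}\label{lem:prelim}
In each of $\PP^+$, $\bS^+$ and $\bD^+$ there is an estimator $\widehat M$ such that, for all $Q\in\Theta$, we have $\|\widehat M-M(Q)\|_\infty\le\sqrt{\omega/N}$ with probability at least $1-\omega^{-1/3}$.
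\end{lemma}

\begin{proof}
Suppose we have order $N$ samples $y_i=\alpha x_i+z_i$, with $\alpha$ bounded away from $0$ and $\infty$. The Hermite polynomial $\mathrm{He}_k(y_i)$ is unbiased for the $k$th moment of $\alpha\cdot Q$ and has second moment at most $C^kk!$. By Chebyshev's inequality, the sample averages estimate $M(\alpha\cdot Q)$ within $\omega^{1/4}N^{-1/2}$, except with probability $e^{O(d)}\omega^{-1/2}$. It is then enough to know $\alpha$ within $e^{O(d)}\omega^{1/4}N^{-1/2}$.

In $\bD^+$, the value $\alpha=\sqrt r$ is observed. In $\bS^+$, the fixed point equation reads $\alpha^4=2\psi'_{\alpha\cdot Q}(1)$. By \eqref{cauchy}, $|\psi'_G(1)-\psi'_{G'}(1)|\le e^{O(d)}(\|G-G'\|+N^{-2})$ for $G,G'\in\cP_{K^2}$. So we may plug in the member of $\cP_{K^2}$ that best fits the estimated moments.

In $\PP^+$, put $y_i=\sum_{j\le N_1}Y_{ji}v_j^*/|v^*|$ for $i>N_1$. Conditionally on $v^*$ and the first $N_1$ sites, these are samples of the required form, with $\alpha=x^*\cdot v^*/(\sqrt N|v^*|)$. By \eqref{v}, $c_0/K\le\alpha\le K$ w.o.p. Let $\beta=\int x^2\rmd Q\ge q(Q)$. The average of $y_i^2-1$ estimates $\alpha^2\beta$. The average of $\sqrt N\,Y_{ij}y_iy_j$ over $N_1<i<j$ estimates $\alpha^2\beta^2$. Both have $L^2$ error $O(N^{-1/2})$, and together they determine $\alpha$.
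\end{proof}

Now give the statistician, in addition to the data, the vector
\[
\widetilde M=M(Q)+\omega N^{-1/2}U,\qquad U\text{ uniform on }[-1,1]^d .
\]
It can be simulated from the data by using $\widehat M$ in place of $M(Q)$, with error at most $d\omega^{-1/2}+\omega^{-1/3}$ in total variation. So revealing it changes each Bayes risk by $O(\omega^{-1/4})$.

Given $\widetilde M$, the possible values of $Q$ are within $2\omega/\sqrt N$ of each other. Choose one of them, as a function of $\widetilde M$, and take its grid version as the center of a cell. Lemmas~\ref{lem:three} and~\ref{lem:bayes} apply to the conditional Bayes problem. Up to $O(\omega^{-1/4})$, the Bayes risk of each oriented experiment is therefore that of observing
\begin{equation}\label{final}
\big(\widetilde M,\ A\theta_Q+\Xi\big),
\end{equation}
where $A$ is the operator given by Lemma~\ref{lem:three}.

\subsection{Conclusion of the proofs}

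\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
The experiments $\PP^+$ and $\bD^+$ have the same operator in \eqref{final}. Their Le Cam distance is therefore $O(\omega^{-1/4})$, and we take $c_\star=a/5$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Let $P_0$ be drawn from a finitely supported prior on $\Theta_0\cup(-\Theta_0)$. Let $s=\frac14\log\lambda$, which has a compactly supported density $f_1$ of bounded variation. Then $Q=e^s\cdot P_0$, and the loss depends only on $P_0$. For both $\PP^+$ and $\bS^+$ the operator has the form $Au=u+\ell(u)\chi$, with $\ell$ bounded and $\ell(\chi)\ge0$. We show that the risk of \eqref{final} is within $O(\omega^{-1/4})$ of its value for $\ell=0$.

Given $(P_0,\widetilde M)$, the second moment confines $s$ to an interval of length $\Op(N^{-1/2})$. By \eqref{dilate}, we may replace $\theta_Q$ by $\theta^0+\sqrt Nqs\chi$, where $\theta^0$ depends only on $(P_0,\widetilde M)$. The cost in total variation is $\Op(N^{-1/2})$. Applying $A^{-1}$ to the observation gives
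\[
\theta^0+\sqrt Nq\,(s+t)\,\chi+\Xi,\qquad t=-\frac{\ell(\Xi)}{\sqrt Nq\,(1+\ell(\chi))}.
\]
This is the observation for $\ell=0$, with $s$ shifted by $t$. The shift is independent of $s$ given $(P_0,\widetilde M)$, and $|t|\le t_0:=\sqrt{\omega/N}$ except with probability $O(1/\omega)$.

Given $P_0$, the pair $(s,\widetilde M)$ has a density $\pi(s,\widetilde M)$. It equals $f_1(s)$ times the uniform density on a cube of side $2\omega/\sqrt N$ centered at $M(e^s\cdot P_0)$. This center is Lipschitz in $s$ for the sup norm, uniformly in $N$. Hence
\[
\iint\sup_{|t|\le t_0}\big|\pi(s+t,\widetilde M)-\pi(s,\widetilde M)\big|\,\rmd s\,\rmd\widetilde M\le Ct_0+Cd\,\omega^{-1/2}.
\]
So the shift changes the joint law of $P_0$, $\widetilde M$ and the observation by $O(\omega^{-1/4})$ in total variation.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Let $j=k-k_0+1$ and $\epsilon_N=N^{-1/(4j-2)}$. By rescaling and adding noise, $(r,\sigma y)$ can be turned into $N$ samples from a Gaussian location mixture with a fixed variance and mixing law $\sigma\cdot Q$. \citet{HK18} show that the minimum distance estimator of a mixing law with at most $k$ atoms has $W_1$ error $O(\epsilon_N)$, uniformly near any law with $k_0$ atoms. Theorem~\ref{thm:fixed} transfers this bound to $Y$.

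For the lower bound, take two distinct laws on $j$ points with the same first $2j-2$ moments \citep[see][]{WY20}. Replace a nonzero atom of $P_0$ by a copy of either one, scaled by $t\epsilon_N$ and translated to that atom. The resulting priors $Q,Q'$ satisfy $\min_\pm W_1(Q,\pm Q')\ge ct\epsilon_N$. By Taylor's formula, $\|Q-Q'\|=O(N^{-1/2})$ and $|\theta_Q-\theta_{Q'}|\le Ct^{2j-1}$. For small fixed $t$ and large $N$, Lemmas~\ref{lem:three} and~\ref{lem:bayes} give $D_{\mathsf{TV}}(\PP_Q,\PP_{Q'})\le D_{\mathsf{TV}}(\PP^+_Q,\PP^+_{Q'})\le1/2$. The two-point argument concludes the proof.
\end{proof}

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:geom}]
Let $k=\lceil K^2/\delta_0\rceil$, and take $\kappa_0$ small in terms of $\delta_0$ and $K$. Call a pair \emph{good} if $\big||x\cdot x'|-q\big|\le\delta_0$. Call a point $x$ good if it forms a good pair with all $x'$ outside a set of mass $\sqrt\kappa$. The points that are not good have mass at most $\sqrt\kappa$.

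By random sampling there are good points $x_1,\dots,x_k$, any two of which form a good pair. By the pigeonhole principle there are signs $s_j$ and a set $S$ of mass at least $2^{-k-1}$ on which $s_jx_j\cdot x\ge q-\delta_0$ for all $j$. The vector $e=k^{-1}\sum_js_jx_j$ satisfies $|e|^2\le q+2\delta_0$, and $e\cdot x\ge q-\delta_0$ on $S$.

Suppose that $\nu(T)\ge\kappa^{1/4}$, and that $s:T\to\{\pm1\}$ satisfies $s(x)\,x\cdot e\ge q-t$ on $T$. Let $m_T$ be the mean of $s(x)x$ over $T$. The hypothesis on $\nu$ gives $|m_T|^2\le q+\delta_0+K^2\sqrt\kappa\le q+2\delta_0$. Therefore
\begin{equation}\label{bary}
|m_T-e|^2\le4\delta_0+2t .
\end{equation}

If $x$ is good, then $S$ has a subset $T$ of mass at least $2^{-k-3}$ on which $x\cdot x'$ stays within $\delta_0$ of one of the two values $\pm q$. By \eqref{bary} with $s=1$, we get $|x\cdot e|\ge q-t_1$, where $t_1=\delta_0+K\sqrt{6\delta_0}$.

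Put $s(x)=\sgn(x\cdot e)$ and $t_2=K\sqrt{4\delta_0+2t_1}$. By \eqref{bary} again, the good points with $s(x)x\cdot w-e\cdot w>t_2$ have mass less than $\kappa^{1/4}$, and likewise for $-w$. Thus, for every $w$ in the ball,
\begin{equation}\label{lin}
\nu\big(|s(x)\,x\cdot w-e\cdot w|>t_2\big)\le3\kappa^{1/4}.
\end{equation}
Choose $\delta_0$ so small that $t_1+t_2<q$ and $2t_2\le\delta$. Taking $w=s(x')x'$ with $x'$ good shows that $\sgn(x\cdot x')=s(x)s(x')$ outside a set of pairs of mass $4\kappa^{1/4}$. Applying \eqref{lin} to $x$ and to $x'$ completes the proof.
\end{proof}

\end{document}
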